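# THE WORST-CASE RATE OF THE PROXIMAL POINT ALGORITHM IN 2-UNIFORMLY CONVEX METRIC SPACES AS THE PARAMETER TENDS TO 2

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the proximal point algorithm for a proper, convex and lower semicontinuous function with a minimizer, on a complete 2-uniformly convex metric space with parameter $c\in(0,2]$ and no bound on the diameter. For bounded step sizes with partial sums $s_n$, we show that the error in function values is $O(s_n^{\eta(c)-1})$, where
$$\eta(c)=\frac{2(2-c)^2}{(2+c)^2+2(2-c)^2}.$$
For every $c<2$, we construct a complete, negatively curved Finsler plane with parameter $c$ on which a positive power of $s_n$ is in fact lost and the iterates go to infinity. The two bounds agree to leading order as $c\to2$: for bounded nonsummable step sizes, the worst-case loss in the exponent is $(\frac18+o(1))(2-c)^2$. The example also applies to the backward-backward and alternating proximal algorithms.

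*Key words and phrases.* Proximal point algorithm, $p$-uniformly convex spaces, rate of convergence, lower bound, Finsler surface.

## 1. INTRODUCTION

Let $X$ be a complete geodesic space and let $f:X\to(-\infty,\infty]$ be a proper, convex and lower semicontinuous function with a minimizer $z$. A standard way of approaching the value $f(z)$ is the Proximal Point Algorithm (PPA) of Martinet [11] and Rockafellar [15]. Following Naor and Silberman [12], we call $X$ *$p$-uniformly convex with parameter $c>0$* if, for all $x,y,v\in X$ and $t\in[0,1]$,
$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2t(1-t)d(x,y)^p.\tag{1.1}$$
With the resolvent of Kuwae [9] and step sizes $\mu_n>0$, the PPA in such a space is
$$x_n=J^f_{\mu_n}x_{n-1}\quad(n\ge1),\qquad J^f_\mu x=\operatorname*{argmin}_{v\in X}\Big(f(v)+\frac{d(v,x)^p}{p\mu^{p-1}}\Big).\tag{1.2}$$
We write $s_n=\mu_1+\dots+\mu_n$. In Hadamard spaces, that is, for $p=c=2$, one has
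$$d(x_n,z)^2+2s_n\big(f(x_n)-f(z)\big)\le d(x_0,z)^2.\tag{1.3}$$
This goes back to Güler [7] in Hilbert spaces and to Bačák [1] in general. The optimal constant for the function values in Hilbert spaces was found in [18].

For general $p$ and $c$, Choi and Ji [4] proved convergence for uniformly convex functions on spaces of finite diameter. Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas extended this to split problems.

**Theorem 1.1.** [8, Theorem 3.6] *Let $X,Y$ be bounded, complete and $p$-uniformly convex, and let $f,g$ be proper, uniformly convex and lower semicontinuous on $X,Y$ respectively. If $n/\sum_{i\le n}\mu_i^{p-1}\to0$, then the alternating proximal algorithm converges to the minimizer of $f(x)+g(y)$.*

The proof rests on an estimate [8, (3.25)] which needs only convexity. For a single function it gives
$$f(x_n)-f(z)\le\frac{d(x_0,z)^p+(1-\frac c2)\sum_{i=1}^{n-1}d(x_i,z)^p}{p\sum_{i=1}^n\mu_i^{p-1}}.$$
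The diameter is used to control the sum in the numerator. As noted in [8, Remark 3.4], this sum disappears when $p=c=2$, and the initial distance then replaces the diameter. We ask how much of that remark survives for $c<2$, and obtain the following answers.

(a) For $p=2$, every $c\in(0,2]$ and bounded step sizes, (1.3) holds up to a factor $O(s_n^{\eta(c)})$ (Theorem 3.2).

(b) For every $c<2$, a positive power of $s_n$ is lost, already on a smooth surface, whenever $s_n\to\infty$ and $\mu_n/s_n\to0$. The ratio of this power to $\eta(c)$ tends to 1 as $c\to2$ (Theorem 3.6). Hence, for constant step sizes, the worst-case exponent of convergence is
$$1-\tfrac18(2-c)^2+o\big((2-c)^2\big)\qquad(c\to2).$$

(c) For the step sizes in (b), the backward-backward and alternating algorithms of [8] also lose a power. This holds for every $p\ge2$ and every $c$ below the largest possible parameter (Corollary 3.9).

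We do not determine the exact exponent for a fixed $c<2$.

It is known that non-Euclidean geometry destroys the usual monotonicity properties. Ohta and Sturm [14] showed that gradient flows in normed spaces need not be contractive. Gruntkowska and Richtárik [6] observed that a ball-proximal step can increase the distance to a minimizer. In $p$-uniformly convex spaces, rates are obtained in [3, 10] under metric subregularity. For general convex functions and $c<2$, we know of no published upper or lower bound that gives the dependence of the exponent on $c$.

Two of our tools have clear precedents. Trading the growth of a norm against the decay of an error is an idea from the analysis of greedy algorithms by DeVore and Temlyakov [5]. Deriving uniform convexity from flag and tangent curvature is the method of Ohta [13], which builds on Shen [16]. Here we need negative flag curvature to absorb a nonzero tangent curvature at all distances, with only a second-order loss in $c$.

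Section 2 collects facts about the spaces, the resolvent and Finsler surfaces. Section 3 contains the upper bound (Subsection 3.1), the surface (Subsection 3.2), the lower bound (Subsection 3.3) and the split algorithms (Subsection 3.4). Section 4 shows that the constant in our one-step inequality is optimal for every $c<2$.

## 2. PRELIMINARIES

### 2.1. Geometry of $p$-uniformly convex metric spaces

For $p=2$ and $0<c\le2$, we put
$$\kappa=\frac c2,\qquad k=\frac{1-\kappa}{1+\kappa}=\frac{2-c}{2+c},\qquad\text{so that}\qquad\eta(c)=\frac{2k^2}{1+2k^2}.$$
The first lemma is a two-point variance inequality (compare [17]).

**Lemma 2.1.** *Let $X$ be 2-uniformly convex with parameter $c$, and let $w=(1-t)x\oplus ty$. Then, for all $v\in X$,*
$$\kappa\,d(v,w)^2\le(1-t)d(v,x)^2+t\,d(v,y)^2-t(1-t)d(x,y)^2.$$

*Proof.* Put $\phi(v)=(1-t)d(v,x)^2+t\,d(v,y)^2$. For every $v$,
$$\phi(v)\ge t(1-t)\big(d(v,x)+d(v,y)\big)^2\ge t(1-t)d(x,y)^2=\phi(w).$$
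Hence (1.1) gives
$$\phi(w)\le\phi((1-\tau)w\oplus\tau v)\le(1-\tau)\phi(w)+\tau\phi(v)-\kappa\tau(1-\tau)d(v,w)^2.$$
Subtract $\phi(w)$, divide by $\tau$ and let $\tau\to0$. □

For $p\ge2$, let $c_p>0$ be the largest parameter with which the Euclidean plane is $p$-uniformly convex. Thus $c_2=2$. No space with more than one point has a larger parameter. Indeed, (1.1) passes from a segment to $\mathbb R$ by scaling, and then to $L^p$ by integration, and $L^p$ contains the Euclidean plane isometrically.

**Lemma 2.2.** *If $X$ is 2-uniformly convex with parameter $2\kappa\le2$, then for each $p\ge2$ it is $p$-uniformly convex with parameter $\kappa c_p$.*

*Proof.* Keep the notation of the previous proof. Put
$$E=\phi(v)-t(1-t)d(x,y)^2,\qquad S=(1-t)d(v,x)^p+t\,d(v,y)^p.$$
The number $E$ is the squared distance corresponding to $d(v,w)$ in a Euclidean comparison triangle. So $E^{p/2}\le S-\frac{c_p}2t(1-t)d(x,y)^p$. Also $\phi(v)^{p/2}\le S$. By (1.1), $d(v,w)^2\le\kappa E+(1-\kappa)\phi(v)$. The convexity of $u\mapsto u^{p/2}$ gives the result. □

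### 2.2. Properties of the resolvent

Let $X$ be complete and $p$-uniformly convex with parameter $c$. Let $f$ be proper, convex, lower semicontinuous and bounded below. By (1.1), minimizing sequences in (1.2) are Cauchy, so $y=J^f_\mu x$ exists and is unique. We shall use [8, (2.3)]: for all $v\in X$,
$$p\mu^{p-1}f(y)+d(x,y)^p+\frac c2d(y,v)^p\le p\mu^{p-1}f(v)+d(x,v)^p.\tag{2.1}$$
The following facts are also standard.

**Lemma 2.3.** *Let $y=J^f_\mu x$ and $\lambda=(d(x,y)/\mu)^{p-1}$. Then*

(i) *$f(v)\ge f(y)-\lambda\,d(y,v)$ for all $v\in X$;*

(ii) *$f(x)\ge f(y)+\lambda\,d(x,y)$.*

*Proof.* In (1.2), compare $y$ with $(1-t)y\oplus tv$. The distance from this point to $x$ is at most $d(x,y)+t\,d(y,v)$, and it equals $(1-t)d(x,y)$ when $v=x$. Use the convexity of $f$, divide by $t$ and let $t\to0$. □

### 2.3. Finsler surfaces

A *Finsler surface* will mean a smooth surface with a norm $F$ on each tangent plane. We require that $F$ be smooth off the zero section and that the fibrewise Hessian $g_U$ of $F^2/2$ at each $U\ne0$ be positive definite.

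Let $K(U)$ be the flag curvature. Let $\Gamma_U$ be the symmetric bilinear map given by the Christoffel symbols of the Chern connection with reference vector $U$. Both are given by universal smooth expressions in finitely many derivatives of $F$ [2]. Put
$$Q_U(V)=g_U(V,V)-g_U(U,V)^2,\qquad T_U(V)=g_U\big(U,\Gamma_V(V,V)-\Gamma_U(V,V)\big).$$
The quantity $T$ is the *tangent curvature* [16], and it vanishes for Riemannian metrics. One has $\Gamma_{-V}=\Gamma_V$, and the derivative of $V\mapsto\Gamma_V(V,V)$ at $U$ is $2\Gamma_U(U,\cdot)$. Consequently,
$$T_U\text{ and its first derivative vanish at }V=\pm U.\tag{2.2}$$

The next lemma consists of the Cartan–Hadamard theorem and the first and second variation formulas.

**Lemma 2.4.** ([2, Theorem 9.4.1 and Chapter 5]; see also [13, 16].) *Let $X$ be a complete, simply connected Finsler surface with $K\le0$, and let $v\in X$.*

(i) *Any two points are joined by exactly one geodesic, and it is minimizing. The function $\rho=d(v,\cdot)$ is smooth on $X\setminus\{v\}$.*

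(ii) *Let $\xi:[0,\rho(w)]\to X$ be the unit speed geodesic from $v$ to $w\ne v$, and let $U$ be its final velocity. Let $j$ solve $j''+K(\xi')j=0$ with $j(0)=0$ and $j(\rho(w))=1$. If $\sigma$ is a geodesic with $\sigma(0)=w$ and $\sigma'(0)=V\neq0$, then*
$$(\rho\circ\sigma)'(0)=g_U(U,V),\qquad(\rho\circ\sigma)''(0)=j'(\rho(w))\,Q_U(V)-T_U(V).$$

## 3. RATE OF CONVERGENCE ANALYSIS

We write $u\asymp v$ if $u/v$ stays between two positive constants.

### 3.1. An estimate without the diameter

In this subsection, $X$ is complete and 2-uniformly convex with parameter $c\in(0,2]$, and $f$ is proper, convex and lower semicontinuous with a minimizer $z$. For the sequence (1.2) with $p=2$, put
$$r_n=d(x_n,z),\qquad\Delta_n=f(x_n)-f(z),\qquad\lambda_n=d(x_{n-1},x_n)/\mu_n.$$
For $n\ge1$, Lemma 2.3 gives
$$\mu_{n+1}\lambda_{n+1}^2\le\Delta_n-\Delta_{n+1}\le\mu_{n+1}\lambda_n\lambda_{n+1}.\tag{3.1}$$
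In particular, $\lambda_{n+1}\le\lambda_n$.

The estimate of [8] applies (2.1) at $v=z$. We apply it instead at a point that lies within one step length of $x_{n+1}$.

**Lemma 3.1.** *For $n\ge1$ and $\mu=\mu_{n+1}$,*
$$r_{n+1}^2-r_n^2+2\mu\Delta_{n+1}\le4k\mu\,r_{n+1}\lambda_{n+1}+2\mu\,r_{n+1}(\lambda_n-\lambda_{n+1})+\mu^2\lambda_{n+1}^2.\tag{3.2}$$

*Proof.* Write $x=x_n$, $y=x_{n+1}$, $r=r_{n+1}$ and $\delta=d(x,y)=\mu\lambda_{n+1}$. The right side of (3.2) is nonnegative. If $\delta=0$, then $\Delta_{n+1}=0$ by Lemma 2.3(i), and the left side is zero. If $\delta\ge r$, the left side is at most $r^2-\delta^2\le0$, by (2.1) with $v=z$.

So assume that $\theta=\delta/r\in(0,1)$. Define
$$w=(1-\theta)y\oplus\theta z,\qquad m=\tfrac12x\oplus\tfrac12w,\qquad A=d(x,m)=d(w,m),\qquad D=d(y,m).$$
Since $d(y,x)=d(y,w)=\delta$, inequality (1.1) gives $D^2+\kappa A^2\le\delta^2$, and Lemma 2.1 gives $\kappa D^2+A^2\le\delta^2$. Therefore
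$$(1-\kappa)(A^2+D^2)\le2k\delta^2.\tag{3.3}$$

By convexity and (3.1),
$$2f(m)\le f(x)+f(w)\le2f(y)+\lambda_n\delta-\theta\Delta_{n+1}.$$
Inserting this in (2.1) with $v=m$, we obtain
$$A^2-\kappa D^2\ge\mu\theta\Delta_{n+1}-\mu\delta(\lambda_n-\lambda_{n+1}).\tag{3.4}$$

Next, Lemma 2.1 for the segment from $y$ to $z$ gives
$$\kappa A^2\le D^2+\theta\,d(z,m)^2-\theta r(r-\delta).$$
By (1.1), $d(z,m)^2\le\frac12r_n^2+\frac12(r-\delta)^2$. Hence
$$D^2-\kappa A^2\ge\frac\theta2\big(r^2-r_n^2-\delta^2\big).\tag{3.5}$$
Add (3.4) and (3.5), use (3.3), and multiply by $2/\theta=2r/\delta$. □

**Theorem 3.2.** *Let $X$ be a complete 2-uniformly convex metric space with parameter $c\in(0,2]$, and let $f$ be proper, convex and lower semicontinuous with a minimizer $z$. If $0<\mu_n\le\bar\mu$ for all $n$, then the sequence (1.2) with $p=2$ satisfies, for all $n\ge1$,*
$$d(x_n,z)^2+2s_n\big(f(x_n)-f(z)\big)\le17\Big(\frac{\bar\mu}{\mu_1}\Big)^2\Big(\frac{s_n}{\mu_1}\Big)^{\eta(c)}d(x_0,z)^2.$$

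*Proof.* Put $\alpha=2+4k^2\in[2,6]$ and $\eta=\eta(c)=4k^2/\alpha$. Define
$$E_n=(r_n+\bar\mu\lambda_n)^2,\qquad W_n=E_n+\big(\alpha(s_n+\bar\mu)+3\bar\mu\big)\Delta_n.$$
Fix $n\ge1$ and let $\mu=\mu_{n+1}$. We have
$$E_{n+1}-E_n=r_{n+1}^2-r_n^2-2\bar\mu r_{n+1}(\lambda_n-\lambda_{n+1})+2\bar\mu\lambda_n(r_{n+1}-r_n)-\bar\mu^2(\lambda_n^2-\lambda_{n+1}^2).$$
Since $r_{n+1}-r_n\le\mu\lambda_{n+1}$,
$$2\bar\mu\lambda_n(r_{n+1}-r_n)\le\bar\mu\mu(\lambda_n^2+\lambda_{n+1}^2)\le2\bar\mu\mu\lambda_{n+1}^2+\bar\mu^2(\lambda_n^2-\lambda_{n+1}^2).$$
Lemma 3.1 now yields
$$E_{n+1}-E_n\le\mu\big(-2\Delta_{n+1}+4kr_{n+1}\lambda_{n+1}+3\bar\mu\lambda_{n+1}^2\big).$$
Let $t=s_n+\bar\mu\ge s_{n+1}$. Using the first inequality of (3.1) and then maximizing over $\lambda_{n+1}$, we get
$$\begin{aligned}W_{n+1}-W_n&=E_{n+1}-E_n+\alpha\mu\Delta_{n+1}-(\alpha t+3\bar\mu)(\Delta_n-\Delta_{n+1})\\&\le\mu\big(4k^2\Delta_{n+1}+4kr_{n+1}\lambda_{n+1}-\alpha t\lambda_{n+1}^2\big)\\&\le\frac{\eta\mu}t\big(\alpha t\Delta_{n+1}+r_{n+1}^2\big)\le\frac{\eta\mu}{s_{n+1}}W_{n+1}.\end{aligned}$$
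By Bernoulli's inequality, $1-\eta\mu/s_{n+1}\ge(s_n/s_{n+1})^\eta$. So $W_n/s_n^\eta$ is nonincreasing.

Finally, (2.1) gives $2\mu_1\Delta_1+\mu_1^2\lambda_1^2\le r_0^2$, and hence $r_1\le2r_0$. Thus $W_1\le(9+\frac{15}2)(\bar\mu/\mu_1)^2r_0^2$. Since $W_n\ge r_n^2+2s_n\Delta_n$, the theorem follows. □

### 3.2. A uniformly convex Finsler plane

Fix $\beta\ge2$ and a smooth probability density $\chi$ with compact support in $(0,1/\beta)$. Until the end of Lemma 3.4, constants depend only on $\beta$ and $\chi$, and $\varepsilon>0$ is small in terms of them.

Let $|\cdot|$ be the Euclidean norm of $\mathbb R^2$, with standard basis $e_1,e_2$. Define
$$H(V)=|V|^2h(\arg V),\qquad h(\vartheta)=\frac14\int\chi(\tau)\,|\sin2(\vartheta-\tau)|\,d\tau.$$
Thus $H$ is an average of rotated copies of $H_0(V)=\frac12|V_1V_2|$. It is nonnegative, even, 2-homogeneous and smooth off the origin. Put
$$B=\frac12\int\chi(\tau)\cos2\tau\,d\tau\in\Big[\frac12\cos\frac2\beta,\ \frac12\Big].$$
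Then $h'(0)=h'(\pi/2)=-B$. With Euler's identity for $\partial_1H$, this gives
$$\partial_2H(e_1)=-B,\qquad\partial_1\partial_2H(\pm e_2)=\partial_1H(e_2)=B.\tag{3.6}$$

Since $H_0$ is the maximum of the two quadratic forms $\pm\frac12V_1V_2$,
$$H_0(U+V)+H_0(U-V)-2H_0(U)\ge-2H_0(V)\ge2H_0(V)-|V|^2.$$
The inequality between the outer terms is preserved by rotation and averaging. Hence $\langle\nabla^2H(U)V,V\rangle\ge2H(V)-|V|^2$ for $U\ne0$. Set
$$N(V)^2=|V|^2+2\varepsilon H(V),\qquad G_U=I+\varepsilon\nabla^2H(U).$$
Then $N\ge|\cdot|$, the matrix $G_U$ is the Hessian of $N^2/2$ at $U$, and
$$\langle G_UV,V\rangle\ge N(V)^2-\varepsilon|V|^2\ge(1-\varepsilon)N(V)^2.\tag{3.7}$$

Let $X_\varepsilon$ be the half-plane $\{(a,b):b>0\}$ with the Finsler metric
$$F\big((a,b),V\big)=\omega(b)N(V),\qquad\omega(b)=b^{-\beta}+b^{-1}.$$
It is complete, because $F$ dominates the hyperbolic metric $|V|/b$.

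**Proposition 3.3.** *There is a constant $C_0$ such that, for all small $\varepsilon$, the surface $X_\varepsilon$ has negative flag curvature and is 2-uniformly convex with parameter $2(1-\varepsilon-C_0\varepsilon^2)$.*

*Proof.* **Step 1: curvature bounds.** Put $R(a,b)=b\,\omega(b)=b^{1-\beta}+1$. This function is $(\beta-1)$-Lipschitz on $X_\varepsilon$. We claim that, for small $\varepsilon$ and all $F$-unit vectors $U,V$ at any point,
$$K(U)\le-\frac1{2R^2},\qquad|T_U(V)|\le\frac{C_1\varepsilon}R\,Q_U(V),\qquad0\le Q_U(V)\le2.\tag{3.8}$$

The map $(a,b)\mapsto(a_0+b_0a,\,b_0b)$ sends $(0,1)$ to $(a_0,b_0)$. It pulls $F$ back to $R(a_0,b_0)\,\omega_\theta(b)N(V)$, where
$$\omega_\theta(b)=\theta b^{-\beta}+(1-\theta)b^{-1}$$
for some $\theta\in[0,1]$. On unit vectors, multiplying a metric by a constant $R$ divides $K$ by $R^2$, divides $T$ by $R$, and preserves $Q$. It therefore suffices to prove (3.8), with $R=1$, for the metrics $\omega_\theta N$ at the single point $(0,1)$.

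There $K$, $T$ and $Q$ are smooth functions of $\theta\in[0,1]$, $\varepsilon\in[0,\frac12]$, $\arg U$ and $\psi=\arg V-\arg U$. These variables range over a compact set. For $\varepsilon=0$ the metric is Riemannian, $Q\le1$, and
$$-K=(\log\omega_\theta)''(1)=\theta(1-\theta)(\beta-1)^2+\theta\beta+1-\theta\ge1.$$
Continuity gives the upper bounds on $K$ and $Q$.

The function $T$ vanishes for $\varepsilon=0$. By (2.2), both $T$ and $\partial_\psi T$ vanish for $\psi\in\pi\mathbb Z$. Taylor's formula, applied to $\partial_\varepsilon T$, gives $|T|\le C\varepsilon\sin^2\psi$. Finally,
$$Q_U(V)=\det(G_U)\det(U,V)^2\ge C^{-1}\sin^2\psi.$$
This proves (3.8). In particular, Lemma 2.4 applies.

**Step 2: the Jacobi field.** In the notation of Lemma 2.4(ii), write $\rho=\rho(w)$, $R=R(w)$ and $\zeta=j'(\rho)$. The function $j$ is nonnegative and convex. Integration by parts and the Cauchy–Schwarz inequality give
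$$\zeta=\int_0^\rho\big(j'^2-Kj^2\big)\,dt\ge\frac1\rho+\int_0^\rho(-K)j^2\,dt.$$
Let $L=\min\{R/\beta,\ 1/(2\zeta)\}$, so that $L\le\rho/2$. On $[\rho-L,\rho]$ we have $j\ge\frac12$ by convexity, and $R(\xi(t))\le2R$ by the Lipschitz bound. Hence
$$\zeta\ge\frac1\rho+\frac L{32R^2}.$$

Put $m=\rho\zeta-1\ge0$ and $\tau=\rho/R$. If $L=R/\beta$, then $m\ge\tau/(32\beta)\ge C_1\varepsilon\tau$ for small $\varepsilon$. Otherwise $m(m+1)\ge\tau^2/64$, so $\tau\le8(m+\sqrt m)$. For $8C_1\varepsilon\le\frac12$, this gives $m-C_1\varepsilon\tau\ge\frac m2-8C_1\varepsilon\sqrt m$. In both cases,
$$m-C_1\varepsilon\tau\ge-32C_1^2\varepsilon^2.\tag{3.9}$$

**Step 3: convexity.** Let $\sigma$ be a unit speed geodesic that avoids $v$. By Lemma 2.4 and (3.7)–(3.9),
$$\begin{aligned}\tfrac12\big(d(v,\sigma)^2\big)''&=g_U(V,V)+m\,Q_U(V)-\rho\,T_U(V)\\&\ge1-\varepsilon+(m-C_1\varepsilon\tau)Q_U(V)\ge1-\varepsilon-64C_1^2\varepsilon^2.\end{aligned}$$
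If $\sigma$ passes through $v$, the left side equals 1. Integration gives (1.1) with $C_0=64C_1^2$. □

### 3.3. Slow proximal sequences

The Euler–Lagrange equation of $\frac12\omega^2N^2$ shows that a geodesic $\sigma=(a,b)$ with velocity $V$ satisfies
$$\sigma''=\frac{\varpi(b)}b\Big(2V_2V-N(V)^2G_V^{-1}e_2\Big),\qquad\varpi(b)=-\frac{b\,\omega'(b)}{\omega(b)}\in[1,\beta].\tag{3.10}$$
By (3.6) and the implicit function theorem, the equation $\varphi+\varepsilon\,\partial_2H(1,\varphi)=0$ has a solution $\varphi=\varepsilon B(1+O(\varepsilon))$. For $Z=(1,\varphi)$, Euler's identity then gives
$$\nabla(N^2/2)(Z)=N(Z)^2e_1.\tag{3.11}$$
Thus an increasing function of $a$ has direction of steepest descent $-Z$. This direction lowers $b$, and the line $b=0$ is infinitely far away.

**Lemma 3.4.** *Let $\Lambda=(1+1/\beta)/\varphi$. For small $\varepsilon$, there is $q=(\beta+1)(\varepsilon B)^{-2}(1+O(\varepsilon))$ such that*
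$$f(a,b)=\begin{cases}\max\{a,0\}^q,&a\le\Lambda b,\\+\infty,&a>\Lambda b,\end{cases}$$
*is proper, convex and lower semicontinuous on $X_\varepsilon$, with minimum value $0$.*

*Proof.* Let $\ell=a/\Lambda-b$. At a critical point of $\ell$ along a nonconstant geodesic, (3.10) gives
$$\ell''=\frac\varpi bN(V)^2\Big((G_V^{-1})_{22}-\frac1\Lambda(G_V^{-1})_{12}\Big)>0,$$
because $G_V=I+O(\varepsilon)$ and $1/\Lambda=O(\varepsilon)$. So $\ell$ has no interior maximum on such a geodesic, and the closed set $\{a\le\Lambda b\}$ is convex.

The first component of (3.10) is
$$a''=\frac\varpi b\big(2V_1V_2+\varepsilon P(V)\big),\qquad P(V)=\frac{N(V)^2\,\partial_1\partial_2H(V)}{\det G_V}.$$
On the circle $|V|=1$, the function $P$ is smooth in $(\varepsilon,V)$. By (3.6), it equals $B$ for $\varepsilon=0$ and $V=\pm e_2$. Hence $P(V)\ge B-C(\varepsilon+|V_1|)$ on this circle, and
$$2V_1V_2+\varepsilon P(V)\ge\varepsilon(B-C\varepsilon)-(2+C\varepsilon)|V_1|\ge-MV_1^2,\qquad M=\frac{(2+C\varepsilon)^2}{4\varepsilon(B-C\varepsilon)}.$$
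By homogeneity, $a''\ge-\beta M(a')^2/b$ along every geodesic.

Take $q=1+\beta M\Lambda$, which has the stated size and exceeds 2. Where $0<a\le\Lambda b$,
$$(a^q)''\ge q\,a^{q-2}(a')^2\Big(q-1-\beta M\frac ab\Big)\ge0.$$
The function $\max\{a,0\}^q$ is $C^2$, and its second derivative vanishes where $a\le0$. So $f$ is convex. The other assertions are clear. □

We consider step sizes satisfying
$$s_n\to\infty,\qquad\mu_n/s_n\to0.\tag{3.12}$$
These include all bounded nonsummable sequences. They also include $\mu_n=n^\tau$ with $\tau>0$, which satisfies the step condition of Theorem 1.1.

**Lemma 3.5.** *Let $\varepsilon$ be small, let $f$ be as in Lemma 3.4, and put $\gamma=(\beta-1)/q$. For every $p\ge2$ and every sequence satisfying (3.12), there is $x_0\in X_\varepsilon$ for which the sequence (1.2) satisfies*
$$f(x_n)\asymp s_n^{-\frac{p-1}{1+p\gamma}},\qquad\liminf_{n\to\infty}\ s_n^{-\frac{\gamma(p-1)}{1+p\gamma}}\,d(x_0,x_n)>0.\tag{3.13}$$

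*Proof.* The resolvent is well defined by Proposition 3.3 and Lemma 2.2. Constants may now depend also on $\varepsilon$ and $p$. The sector
$$\Sigma=\Big\{(a,b):a>0,\ |b-\varphi a|\le\frac{\varphi a}{\beta+2}\Big\}$$
lies in the interior of the domain of $f$.

**Step 1: inverting the resolvent.** Let $w=(a,b)\in\Sigma$ and let $U=Z/(\omega(b)N(Z))$, a unit vector at $w$. By (3.11),
$$df_w=\lambda\,g_U(U,\cdot),\qquad\lambda=\frac{q\,a^{q-1}}{\omega(b)N(Z)}.$$
Put $\delta=\mu\lambda^{1/(p-1)}$ and $x=\exp_w(\delta U)$. By Lemma 2.4, the differential of $d(x,\cdot)$ at $w$ is $-g_U(U,\cdot)$. So $w$ is a critical point of the convex function minimized in (1.2), and $w=J^f_\mu x$.

Define $u_\mu(w)>0$ by $\delta U=u_\mu(w)\,aZ$. On $\Sigma\cap\{a\le1\}$ we have $\omega(b)\asymp a^{-\beta}$, and therefore
$$u_\mu(w)\asymp\mu a^\nu,\qquad\nu=\frac{q-1+\beta}{p-1}+\beta-1=\frac{q(1+p\gamma)}{p-1}.\tag{3.14}$$

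**Step 2: backward invariance of $\Sigma$.** By (3.10), geodesics satisfy $|\sigma''|\le C|\sigma'|^2/b$. Since $b\asymp a$ on $\Sigma$, it follows that
$$\exp_w(uaZ)=w+uaZ+O(u^2a)\qquad(u\to0),$$
uniformly in $w\in\Sigma$. Denote this point by $(\tilde a,\tilde b)$. There is $\bar u\in(0,\frac12]$ such that, for $0\le u\le\bar u$,
$$(1+u/2)\,a\le\tilde a\le(1+2u)\,a,\qquad|\tilde b-\varphi\tilde a|\le\frac{\varphi a}{\beta+2}+Cu^2a\le\frac{\varphi\tilde a}{\beta+2}.\tag{3.15}$$
Hence
$$\Phi_n(w)=\exp_w\big(\min\{u_{\mu_n}(w),\bar u\}\,aZ\big)$$
defines a continuous map of $\Sigma$ into itself. It multiplies the first coordinate by a factor in $[1,2]$.

**Step 3: an infinite orbit.** Fix $a_0\in(0,1]$. For each $l$, the first coordinate of $\Phi_1\circ\dots\circ\Phi_l(tZ)$ is continuous in $t>0$ and lies in $[t,2^lt]$. So it equals $a_0$ for some $t$. This gives a chain $w_0,\dots,w_l$ with $w_{n-1}=\Phi_n(w_n)$, in which $w_n$ belongs to the compact set $\Sigma\cap\{2^{-n}a_0\le a\le a_0\}$. Letting $l\to\infty$ along a diagonal subsequence, we obtain points $x_n=(a_n,b_n)\in\Sigma$ with $x_{n-1}=\Phi_n(x_n)$ for all $n\ge1$.

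**Step 4: removing the truncation.** Let $u_n=u_{\mu_n}(x_n)$. If $u_n\le\bar u$, then (3.14) and (3.15) give
$$C^{-1}\mu_n\le a_n^{-\nu}-a_{n-1}^{-\nu}\le C\mu_n,\tag{3.16}$$
with $C$ independent of $n$ and $a_0$. If $u_i\le\bar u$ for all $i<n$, then, with $s_0=0$,
$$u_n\le C\mu_na_{n-1}^\nu\le\frac{C\mu_n}{a_0^{-\nu}+C^{-1}s_{n-1}}.$$
By (3.12), $\mu_n/s_{n-1}\to0$. So we can choose $a_0$ small enough that the last expression is at most $\bar u$ for every $n$. By induction, $u_n\le\bar u$ for all $n$, and Step 1 shows that $x_n=J^f_{\mu_n}x_{n-1}$.

Summing (3.16) gives $b_n\asymp a_n\asymp s_n^{-1/\nu}$. Now (3.13) follows from $f(x_n)=a_n^q$ and
$$d(x_0,x_n)\ge\int_{b_n}^{b_0}b^{-\beta}\,db.\qquad\square$$

**Theorem 3.6.** *There are numbers $\gamma(c)>0$, $0<c<2$, with*
$$\lim_{c\to2}\ \gamma(c)\Big(\frac{2+c}{2-c}\Big)^2=1,$$
*for which the following holds. For each $c\in(0,2)$ there exist*

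(i) *a complete Finsler surface $X$, diffeomorphic to $\mathbb R^2$, which has negative flag curvature and is 2-uniformly convex with parameter $c$, and*

(ii) *a proper, convex and lower semicontinuous function $f$ on $X$ with $\min f=0$,*

*such that, for every $p\ge2$ and all step sizes satisfying (3.12), some sequence (1.2) satisfies (3.13) with $\gamma=\gamma(c)$.*

*Proof.* Fix an integer $\beta\ge2$ and a density $\chi$. For $c$ close to 2, let $\varepsilon$ be the small positive solution of $2(1-\varepsilon-C_0\varepsilon^2)=c$. Then $\varepsilon/k\to2$ as $c\to2$. Proposition 3.3 and Lemmas 3.4 and 3.5 provide $X$ and $f$, with
$$\frac\gamma{k^2}=\frac{\beta-1}{qk^2}\longrightarrow4B^2\,\frac{\beta-1}{\beta+1}\qquad(c\to2).$$
This limit tends to 1 as $\beta\to\infty$. Letting $\beta=\beta(c)$ tend to infinity sufficiently slowly proves the theorem on an interval $[c_0,2)$. For $c<c_0$ we use the example for $c_0$, since (1.1) persists when $c$ decreases. □

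Fix a bounded nonsummable sequence $\{\mu_n\}$ and take $p=2$. Let $\eta^*(c)$ be the infimum of all $\eta$ such that
$$f(x_n)-\min f=O(s_n^{\eta-1})$$
for every complete 2-uniformly convex space with parameter $c$, every proper, convex and lower semicontinuous $f$ with a minimizer, and every $x_0$. The implied constant may depend on all of these data.

**Corollary 3.7.** *For $0<c<2$ we have $0<\eta^*(c)\le\eta(c)$, and*
$$\lim_{c\to2}\frac{\eta^*(c)}{(2-c)^2}=\frac18.$$

*Proof.* Theorems 3.2 and 3.6 give
$$\frac{2\gamma(c)}{1+2\gamma(c)}\le\eta^*(c)\le\frac{2k^2}{1+2k^2}.$$
Both bounds are asymptotic to $2k^2\sim(2-c)^2/8$. □

By the second part of (3.13), the growth exponent that Theorem 3.2 allows for $d(x_n,z)^2$ is sharp in the same asymptotic sense.

### 3.4. Backward-backward and alternating proximal algorithms

**Remark 3.8.** For comparison, we recall why a finite diameter $D$ gives the rate $s_n^{1-p}$ for all $p$ and $c$. Let $\Delta_n=f(x_n)-\min f>0$. Lemma 2.3 and (2.1) give
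$$\Delta_{n-1}-\Delta_n\ge\mu_n(\Delta_n/D)^{p/(p-1)},\qquad\Delta_n\le D^p\mu_n^{1-p}.$$
Use the first inequality if $\Delta_{n-1}\le2\Delta_n$, and the second otherwise. In either case $\Delta_n^{-1/(p-1)}-\Delta_{n-1}^{-1/(p-1)}$ is at least a fixed multiple of $\mu_nD^{-p/(p-1)}$. Thus $\Delta_n=O(D^ps_n^{1-p})$.

Let $\Psi(x,y)=f(x)+g(y)$. Up to indexing, the backward-backward algorithm of [8] is
$$y_n=J^g_{\mu_n}x_{n-1},\qquad x_n=J^f_{\mu_n}y_n,\tag{3.17}$$
and the alternating proximal algorithm of [8], which we start with $y_0=x_0$, is
$$x_n=J^f_{\mu_n}x_{n-1},\qquad y_n=J^g_{\mu_n}y_{n-1}.\tag{3.18}$$

**Corollary 3.9.** *Let $p\ge2$ and $0<c<c_p$. There are a complete $p$-uniformly convex surface $X$ with parameter $c$ and a number $\alpha<p-1$ such that the following hold for each of (3.17) and (3.18), and for all step sizes satisfying (3.12).*

(i) *For some proper, convex and lower semicontinuous $f=g$ with a minimizer, and some $x_0$, the iterates are unbounded and $\Psi(x_n,y_n)-\min\Psi\asymp s_n^{-\alpha}$.*

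(ii) *If $\alpha'>\alpha$, there is no constant $C$ for which*
$$\Psi(x_n,y_n)-\min\Psi\le C\,d(x_0,z)^p\,s_n^{-\alpha'}$$
*holds for all $n$, all $x_0$, and all proper, uniformly convex and lower semicontinuous $f=g$ with minimizer $z$.*

*Proof.* Apply Theorem 3.6 with parameter $2c/c_p$, and put $\alpha=(p-1)/(1+p\gamma)$. By Lemma 2.2, $X$ is $p$-uniformly convex with parameter $c$.

(i) For $f=g$, algorithm (3.18) consists of two copies of (1.2). Algorithm (3.17) is (1.2) with the steps $\mu_1,\mu_1,\mu_2,\mu_2,\dots$, which again satisfy (3.12). So (3.13) gives the assertion.

(ii) Take $f$ and $x_0$ from (i), and let $z$ minimize $f$. For $\theta>0$, the function $f_\theta=f+\theta\,d(z,\cdot)^p$ is uniformly convex and has minimum $0$ at $z$. Let $y=J^f_\mu x$ and $y'=J^{f_\theta}_\mu x'$. Adding two instances of (2.1) gives
$$c\,d(y,y')^p\le d(x,y')^p-d(x',y')^p+d(x',y)^p-d(x,y)^p+p\mu^{p-1}\theta\,d(z,y)^p.$$
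Also $d(x',y')\le d(x',z)$. Hence $y'\to y$ as $x'\to x$ and $\theta\to0$. By induction, each iterate for $f_\theta$ tends to the corresponding iterate for $f$. Since $f\le f_\theta$ and $f$ is lower semicontinuous, the proposed bound would pass to $f$. This contradicts (i). □

Corollary 3.9 is consistent with Theorem 1.1. It shows that the diameter in Remark 3.8 cannot be replaced by the initial distance, even for uniformly convex functions.

## 4. AN EXTREMAL EXAMPLE FOR ONE STEP

Let $0<c<2$, and give $\mathbb R^2$ the norm
$$\|(a,b)\|^2=a^2+b^2+2k|ab|.$$
This is the maximum of the two quadratic forms $a^2+b^2\pm2kab$, and each of them is at least $\kappa\|(a,b)\|^2$. Apply the Euclidean identity to the form that attains the maximum at $(1-t)x+ty-v$. This gives (1.1) with $p=2$ and parameter $c$.

Take $f(a,b)=\max\{ka-b,0\}$, $z=0$, $x_0=(1,0)$ and $\mu_n=\mu$. The vector $(k,-1)$ is a subgradient of $\frac12\|\cdot\|^2$ at $(0,-1)$. Hence $x_n=(1,n\mu)$ and $\lambda_n=1$ as long as $n\mu<k$. For $n=1$ and small $\mu$, the left side of (3.2) equals $4k\mu-\mu^2$, and the right side equals $4k\mu+O(\mu^2)$.

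Thus the constant $k$ in Lemma 3.1 cannot be lowered for any $c<2$. The surface $X_\varepsilon$ carries a smoothed version of this norm in each tangent plane, which lets a nearly extremal step recur along the whole sequence.
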